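\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sh}{\mathfrak{a}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Fully Sequential Uncertainty Sampling in High Dimensions:\\ Exact Learning Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncertainty sampling labels a point near the current decision boundary, refits the classifier on all labels, and repeats. Sharp analyses of this loop have relied on two-stage substitutes. For ridge-regularized convex classification with Gaussian nuisance features, we determine the limiting learning curve when the classifier is refitted after each of $n\asymp d$ labels, or along any monotone schedule. The limit is the unique solution of a dimension-free convex problem with memory. From it we derive an explicit criterion that decides whether uncertainty sampling helps or hurts at small label budgets. In that regime, two stages produce at most half of the effect of the sequential algorithm.
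\end{abstract}

\section*{Introduction}

What test error does a classifier reach when it chooses its own training set? In \textit{uncertainty sampling} \citep{lewis,tong}, the learner requests the label of a point close to its decision boundary, retrains on all the labels it holds, and starts again. This is among the most widely used active learning algorithms, and it does not always work: \citet{tifrea} found that on many high-dimensional datasets it loses to random sampling when labels are scarce. Both methods then have errors of the same order, so explaining which one wins requires their exact learning curves.

Exact curves are available for independent samples when the number of labels $n$ is proportional to the dimension $d$. Under uncertainty sampling, however, each sample is selected by a minimizer that depends on all earlier samples, and is then reused in every later fit. The usual response is to analyze a \textit{two-stage} procedure, in which one pilot classifier selects all the remaining points \citep{chaudhuri,mussmann,tifrea,cuilu}. To our knowledge, the learning curve of the sequential algorithm, with its $\Theta(d)$ interdependent fits, has remained open. Our \textbf{main contributions} are as follows.
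\begin{itemize}[noitemsep]
\item We prove that the whole trajectory of the classifier has a deterministic limit when $n\asymp d$, and we characterize it (Theorem \ref{thm:main}). The result covers refitting after every label, seed sets and batches. It applies to streams of unlabeled data, and to the greedy algorithm on a fixed pool of polynomial size (Proposition \ref{prop:pool}).
\item We show that at small budgets the gain over random sampling is a product of explicit factors, one for the schedule, one for the selection rule, and one for the data and loss (Theorem \ref{thm:small}). The last factor can have either sign. This proves that the failure observed by \citet{tifrea} occurs for the sequential algorithm at constant signal strength, and locates its boundary.
\end{itemize}

\subsection*{Related works}

\paragraph{Uncertainty sampling ---} Convergence rates are known for margin-based methods built on perceptron updates, localized epochs or stochastic gradient steps \citep{dkm,bbz,raj}. \citet{kinzel} computed the learning curve of boundary queries for the Hebb rule, which never revisits a sample, and studied the retrained perceptron numerically. \citet{tifrea} prove that the maximum-margin classifier can suffer from margin-based selection, when the selection uses either the true boundary or a single pilot classifier. In the latter case their sufficient condition asks for a signal strength that grows with $d/n$ and with the pool size. Their evidence for the sequential algorithm is experimental.

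\paragraph{Exact asymptotics with selected data ---} \citet{sorscher} and \citet{kolossov} treat selection by an independent surrogate model, and \citet{csz} use the replica method to bound the performance of arbitrary selections. The closest work is that of \citet{cuilu}, who rigorously characterize two successive minimizations on shared data and apply this to two-stage active learning. State evolution for a small number of successive convex problems is developed by \citet{ccpv}.

\paragraph{Techniques ---} The split of a training margin into an out-of-sample part and a self-influence comes from the leave-one-out method \citep{elkaroui}. Hilbert space formulations of limiting equations appear in \citet{mrsy} and \citet{ccpv}. We use Gaussian conditioning \citep{bolthausen,bayati} and, as \citet{ccm} do for gradient flows, a time discretization. The step specific to our problem is a stability estimate for the feedback from the classifier to the data, uniform in the number of refits.

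\medskip
Section \ref{sec:main} states the limit theorem, and Section \ref{sec:small} applies it to small budgets. All proofs are in the appendices.

\section{High-dimensional asymptotics of sequential sampling}\label{sec:main}

\subsection{Setting}

A sample consists of a label $y\in\{\pm1\}$ and a covariate $x=(x_\parallel,x_\perp)\in\R\times\R^d$, where $x_\perp\sim\mathcal N(0,I_d)$ is independent of $(x_\parallel,y)$. The learner is rotation equivariant and does not use this decomposition. We work with the signed sample $z=yx=(\sigma,\zeta)$. Here $\zeta\sim\mathcal N(0,I_d)$ is independent of $\sigma$, whose law we call $\mu$.

Time is the number of labels per dimension, and ranges over a fixed interval $[0,T]$. For $\lambda>0$, the classifier at time $t$ is
\begin{equation}\label{eq:erm}
\hat w_t=(\hat\theta_t,\hat v_t)=\argmin_{w\in\R\times\R^d}\ \frac1d\sum_{k\le td}\ell(\ip{z_k,w})+\frac\lambda2\norm{w}^2 .
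\end{equation}
For $w=(\theta,v)$ let $m(w)=\theta/\norm v$ and $e(w)=v/\norm v$, both being zero if $v=0$. When $v\neq0$ the test error of $w$ is $\mathcal E(m(w))$, where $\mathcal E(m)=\E_\mu\Phi(-m\sigma)$ and $\Phi$ is the standard normal distribution function.

The $k$-th point is selected using $w=\hat w_{s_k}$, for a deterministic time $s_k\le(k-1)/d$. Fresh unlabeled points are drawn until one is accepted, and $x$ is accepted with probability $\psi(\ip{x,w}/\norm w)$. We also allow $\psi=\delta_0$, meaning that $x$ is drawn conditionally on lying on the decision boundary. If $v=0$, for instance if $s_k=0$, the first point drawn is accepted.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*),noitemsep]
\item The loss $\ell$ is convex, $\ell'$ is $L$-Lipschitz, and $\ell'(0)<0$.
\item The law $\mu$ has a density $e^{-V+B}$, where $B$ is bounded and $V:\R\to\R\cup\{\infty\}$ is lower semicontinuous and strongly convex, with $V(0)<\infty$.
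\item Either $\psi=\delta_0$, or $\psi:\R\to[0,1]$ is even, upper semicontinuous, log-concave and not almost everywhere zero.
\item There is a nondecreasing \emph{schedule} $\tau$, with $0\le\tau(s)\le s$, such that $\max_k|s_k-\tau(k/d)|\to0$, and $s_k=0$ whenever $\tau(k/d)=0$.
\end{enumerate}
\end{assumption}

The logistic, square and squared hinge losses satisfy (A1). Condition (A2) covers Gaussian inputs with noiseless, logistic, probit or randomly flipped labels, symmetric Gaussian mixtures, and the truncated mixtures of \citet{tifrea}. Condition (A3) covers random sampling ($\psi\equiv1$), hard and soft windows and, for isotropic Gaussian inputs, choosing the closest of a fixed number of fresh candidates. The \textit{fully sequential} algorithm has $s_k=(k-1)/d$ and $\tau(s)=s$.

Suppose that a point is selected by $w$, and write $m=m(w)$, $e=e(w)$. Since $\psi$ is even, the selected point has the law of
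\begin{equation}\label{eq:row}
z=\big(\sigma,\ he+g-\ip{g,e}e\big),\qquad (\sigma,h)\sim K_m\propto\psi\Big(\frac{m\sigma+h}{\sqrt{1+m^2}}\Big)\,\mu(d\sigma)\,e^{-h^2/2}dh ,
\end{equation}
with an independent $g\sim\mathcal N(0,I_d)$. For $\psi=\delta_0$ this means that $h=-m\sigma$ and that $\sigma$ has law proportional to $e^{-m^2\sigma^2/2}\mu(d\sigma)$. By Lemma \ref{lem:kernel}, there is a random continuous path $U=(\sigma(m),h(m))_{m\in\R}$ with marginals $K_m$ that is locally Lipschitz in $L^2$. We fix one.

\subsection{A dimension-free learning problem}

Let $\Omega$ be the canonical probability space carrying $U$ and an independent sequence $(\gamma_i)_{i\ge1}$ of independent standard normal variables. Let
\[
H=L^2([0,T]\times\Omega),\qquad \ip{v,v'}=\int_0^T\E[v(s)v'(s)]\,ds .
\]
Fix an orthonormal basis $(\phi_i)$ of $H$ and set $W(v)=\sum_i\ip{v,\phi_i}\gamma_i$. The variables $W(v)$ are centered and jointly Gaussian with covariance $\ip{v,v'}$, and they are independent of $U$.

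The space $H$ replaces $\R^d$, and $W(v)$ replaces $\ip{g,v}$. Given a path $(w_t)$ in $\R\times H$, the analogue of \eqref{eq:row} at time $s$ is the random linear form
\begin{equation}\label{eq:Z}
Z_s(\theta,v)=\theta\,\sigma(m)+h(m)\ip{e,v}+W\big(v-\ip{e,v}e\big),\qquad m=m(w_{\tau(s)}),\quad e=e(w_{\tau(s)}).
\end{equation}
It represents the margin of $(\theta,v)$ on a \textit{fresh} point drawn from the query distribution of time $s$. A \textit{training} point also moves the classifier in its own favor. It turns out that this self-influence is the random variable $v(s)$ itself.

\subsection{The limiting learning curve}

\begin{theorem}[Limit of the sequential algorithm]\label{thm:main}
Under Assumption \ref{ass}, there is a unique continuous path $w_t=(\theta_t,v_t)$ in $\R\times H$ such that, with $Z_s$ given by \eqref{eq:Z},
\begin{equation}\label{eq:limit}
w_t=\argmin_{(\theta,v)\in\R\times H}\ \int_0^t\E\,\ell\big(Z_s(\theta,v)+v(s)\big)\,ds+\frac\lambda2\big(\theta^2+\norm v^2\big)\qquad\text{for all }t\in[0,T].
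\end{equation}
It satisfies $v_t\ne0$ for $t>0$. As $d\to\infty$, in probability,
\begin{equation}\label{eq:conv}
\sup_{t\le T}|\hat\theta_t-\theta_t|+\sup_{t,t'\le T}\big|\ip{\hat v_t,\hat v_{t'}}-\ip{v_t,v_{t'}}\big|\longrightarrow0 .
\end{equation}
In particular, the test error at each $t>0$ converges to $\mathcal E(m_t)$, where $m_t=m(w_t)$. Moreover, for every $t$ and every Lipschitz $\varphi:\R^2\to\R$, in probability,
\begin{equation}\label{eq:margins}
\frac1d\sum_{k\le td}\varphi\big(k/d,\ip{z_k,\hat w_t}\big)\longrightarrow\int_0^t\E\,\varphi\big(s,Z_s(w_t)+v_t(s)\big)\,ds .
\end{equation}
\end{theorem}

Thus the limit solves one strongly convex problem at each time, and the past enters only through the query distributions $Z_s$. By \eqref{eq:conv}, the curve does not depend on the choice of $U$ or of the basis. It depends on the refitting times only through $\tau$. Consequently, refitting once every $o(d)$ labels gives the same learning curve as refitting after every label.

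\begin{remark}[Evaluating the limit]\label{rem:scheme}
The curve can be computed from finite-dimensional integrals. Let $\delta\le1$ divide $T$, and put $t_j=j\delta$ and $j'=\lfloor\tau(t_j)/\delta\rfloor$. Call the block $(t_j,t_{j+1}]$ \emph{active} if $t_{j'}\ge\sqrt\delta$. On this block define $Z^\delta_s$ by \eqref{eq:Z}, with $w_{\tau(s)}$ replaced by $w^{j'}$ if the block is active and by $0$ otherwise. Starting from $w^0=0$, with a small constant $\eta>0$, set $f^j(s)=-\ell'(Z_s^\delta(w^j)+v^j(s))\one\{s\le t_{j+1}\}$ and
\begin{equation}\label{eq:scheme}
\theta^{j+1}=(1-\eta\lambda)\theta^j+\eta\int_0^T\E[f^j(s)Z^\delta_s(1,0)]\,ds,\qquad v^{j+1}=(1-\eta\lambda)v^j+\eta(f^j+u^j).
\end{equation}
Here $u^j\in\mathrm{span}(v^0,\dots,v^j)$ solves the linear equations $\ip{u^j,v^i}=\int\E[f^j(s)Z_s^\delta(0,v^i)]ds$, $i\le j$. Step $j$ involves $W$ only through the Gaussian vector $(W(v^i))_{i\le j}$, whose covariance $(\ip{v^i,v^{i'}})$ is already known. Lemma \ref{lem:scheme} shows that $\max_j\norm{w^j-w_{t_j}}\to0$ as $\delta\to0$. The error is $O(\delta^{1/4})$ in the fully sequential case.
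\end{remark}

The same limit describes the greedy algorithm on a large pool that is drawn only once.

\begin{proposition}[Fixed pool]\label{prop:pool}
Assume (A1) and (A2), and draw a pool of $N\ge d^4$ independent points. Label one at random. Then repeatedly refit \eqref{eq:erm} and label the unlabeled point closest to the decision boundary. The conclusions of Theorem \ref{thm:main} hold with $\psi=\delta_0$ and $\tau(s)=s$.
\end{proposition}

\section{Consequences for small label budgets}\label{sec:small}

We now ask when uncertainty sampling beats random sampling at a small budget $t$, the limit $d\to\infty$ being taken first. Let $\nu$ be the probability law proportional to $\psi(S)e^{-S^2/2}dS$, and define
\[
\Delta=1-\E_\nu S^2,\qquad \omega=\frac{2}{t^2}\int_0^t\tau(s)\,ds .
\]
Both lie in $[0,1]$. Since $\psi$ is nonincreasing in $|S|$, the \textit{selectivity} $\Delta$ vanishes only for random sampling. It equals $1$ for boundary queries. The factor $\omega$ measures how up to date the selecting classifier is. Next, let $r_0>0$ solve $\lambda r_0+\ell'(r_0)=0$, and let $\kappa=\ell''(r_0)/(\lambda+\ell''(r_0))\in[0,1)$. With moments taken under $\mu$, put $\mu_1=\E\sigma$ and
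\[
A=2\kappa(1-\Var\sigma)-\kappa^2,\qquad \Gamma=2\mu_1^2-\mu_1\Cov(\sigma,\sigma^2)-A .
\]

\begin{theorem}[Gain over random sampling]\label{thm:small}
In addition to Assumption \ref{ass}, suppose that $\ell''$ exists and is Lipschitz, and that $\mu_1>0$. As $t\to0$, uniformly over schedules,
\begin{equation}\label{eq:expansion}
m_t=\mu_1\sqrt t\,\Big(1+\frac{A}{2}\,t+\frac{\omega\Delta\Gamma}{4}\,t+O(t^{3/2})\Big).
\end{equation}
Hence, if $m_t^{\rm rand}$ denotes the curve of random sampling,
\begin{equation}\label{eq:gain}
\mathcal E(m_t^{\rm rand})-\mathcal E(m_t)=\frac{\mu_1^2}{4\sqrt{2\pi}}\ \omega\,\Delta\,\Gamma\ t^{3/2}+O(t^2).
\end{equation}
\end{theorem}

For every rule with $\Delta>0$, the fully sequential algorithm is therefore strictly better than random sampling at all sufficiently small budgets if $\Gamma>0$, and strictly worse if $\Gamma<0$.

\paragraph{When uncertainty sampling fails ---} Take noiseless labels $y=\mathrm{sign}(x_\parallel)$ with $x_\parallel\sim\mathcal N(0,\varsigma^2)$, which is the Gaussian model of \citet{tifrea}. Then
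\[
\Gamma=\tfrac2\pi\varsigma^2(2-\varsigma^2)+2\kappa\big((1-\tfrac2\pi)\varsigma^2-1\big)+\kappa^2 .
\]
For isotropic inputs, $\varsigma=1$, this equals $\frac2\pi(1-\kappa)^2+(1-\frac2\pi)\kappa^2>0$, so uncertainty sampling helps for every loss and penalty. For $\varsigma\ge1.6$, $\Gamma$ is negative at $\kappa=0$ and at $\kappa=1$, and it is convex in $\kappa$. Uncertainty sampling then hurts for every loss and penalty, even though the labels are noiseless. There is also a failure region at weak signal: for $\kappa>0$, $\Gamma\to\kappa^2-2\kappa<0$ as $\varsigma\to0$. Finally, for a mixture of two Gaussian clusters with identity covariance, $\Gamma=\kappa^2$ at every separation.

\paragraph{Two stages versus many ---} The fully sequential algorithm has $\omega=1$. If a fraction $\rho$ of the budget is first spent on a random seed set, it has $\omega=1-\rho^2$. Using $b$ equal batches gives $\omega=1-1/b$. The two-stage procedure gives $\omega=2\rho(1-\rho)\le1/2$. To leading order, the two-stage substitute therefore predicts the correct sign of the effect, but at most half of its size.

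\subsection*{Conclusions}

Uncertainty sampling with full retraining has a deterministic learning curve in the proportional regime, given by \eqref{eq:limit}. At small budgets, its leading advantage over random sampling has a sign determined by three moments of the signal and one number describing the regularized loss.

\paragraph{Perspectives ---} Our results need a positive ridge penalty and isotropic Gaussian nuisance features, and they give no rate in $d$. They do not cover a fixed pool of size proportional to $d$, in which points near the boundary become depleted. The behavior of \eqref{eq:limit} as $t\to\infty$ also remains to be determined.

\appendix

\section{Proof of Theorem \ref{thm:main}}

Selection changes each Gaussian row, whose norm is about $\sqrt d$, by a vector of norm $O(1)$. We show that the minimizer is Lipschitz in these changes, and that the changes are Lipschitz in the earlier minimizers. Gronwall's lemma then reduces both the algorithm and its limit to the scheme \eqref{eq:scheme}. That scheme has a bounded number of steps and can be analyzed by Gaussian conditioning.

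\subsection{Notations}

Constants $c,C>0$ depend only on $\ell,\lambda,\mu,\psi,T$. In particular they do not depend on $d$, $\delta$ or $\tau$. ``With high probability'' means with probability tending to one as $d\to\infty$. We treat two systems in parallel. Each has an index space $I$, whose points carry a time, and an operator $G$ with values in $L^2(I)$.

\paragraph{Finite system ---} Here $I=\{1,\dots,n\}$ with $n=\lfloor Td\rfloor$. Index $k$ has mass $1/d$ and time $k/d$. Let $(U_k,g_k)$ be independent copies of $(U,g)$, adapted to a filtration $(\mathcal F_k)$, with $(U_k,g_k)$ independent of $\mathcal F_{k-1}$. For $v\in\R^d$ set $(Gv)(k)=\ip{g_k,v}$, so that $G^*f=d^{-1}\sum_kf(k)g_k$. The \textit{shift} generated by $w$ at index $k$ is
\[
\sh(w)=\big(\sigma_k(m),\ (h_k(m)-\ip{g_k,e})\,e\big),\qquad m=m(w),\quad e=e(w).
\]
By \eqref{eq:row}, the algorithm is realized by $z_k=(0,g_k)+a(k)$ with $a(k)=\sh(\hat w_{s_k})$. For use in Appendix \ref{app:pool}, we prove the theorem for the slightly more general rule
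\begin{equation}\label{eq:offset}
a(k)=\sh(\hat w_{s_k})+\big(0,\epsilon_k\,e(\hat w_{s_k})\big),\qquad \epsilon_k\text{ is $\mathcal F_{k-1}$-measurable},\quad|\epsilon_k|\le1/d .
\end{equation}

\paragraph{Limit system ---} Here $I=[0,T]\times\Omega$ and $Gv=v+W(v)$ for $v\in H$. We regard $W$ as an operator on $H$, of norm $\sqrt T$, whose values are constant in time. The shift generated by $w$ is $\sh(w)=(\sigma(m),(h(m)-W(e))e)$. A path $(w_t)$ generates $a(s)=\sh(w_{\tau(s)})$.

\medskip
In both systems, let $\one_t$ be the indicator of the indices of time at most $t$. For a square-integrable shift $a$ and $w=(\theta,v)$, define
\[
X_aw=Gv+\ip{a(\cdot),w},\qquad F_t^a(w)=\int_I\one_t\,\ell(X_aw)+\frac\lambda2\norm w^2,\qquad w_t^a=\argmin F^a_t .
\]
Then \eqref{eq:erm} and \eqref{eq:limit} both say that the path equals $(w_t^a)$, where $a$ is the shift it generates.

\subsection{Stability estimates}

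Call $w=(\theta,v)$ \textit{$(t,R)$-regular} if $\norm w\le R\sqrt t$ and $\norm v\ge\sqrt t/R$.

\begin{lemma}[From classifiers to shifts]\label{lem:shift}
In both systems, $\E\norm{\sh(w)}^4\le C$ for every fixed $w$. If $t>0$ and $w$ is $(t,R)$-regular, then for every $w'$,
\[
\E\norm{\sh(w)-\sh(w')}^2\le C_R\min\{1,\norm{w-w'}^2/t\}.
\]
\end{lemma}
\begin{proof}
The first claim follows from Lemma \ref{lem:kernel}. It implies the second when $\norm{w-w'}\ge\sqrt t/(2R)$. Otherwise $|m|,|m'|\le C_R$ and $|m-m'|+\norm{e-e'}\le C_R\norm{w-w'}/\sqrt t$. Now use that $U$ is locally Lipschitz in $L^2$, and that $\ip{g,e-e'}$ and $W(e-e')$ have variance $\norm{e-e'}^2$.
\end{proof}

Since $\norm{X_a}\le\norm G+\norm a$, there is a constant $\Lambda$ with $\norm{X_a}\le\Lambda$ for every generated shift in the limit system. The same bound holds with high probability in the finite system, for any given shift generated by predictable classifiers. Indeed $\norm G\le\sqrt T+2$ with high probability, and $\norm a^2\le C+o_P(1)$ by the fourth moment bound and Chebyshev's inequality for martingales. We take $\eta=1/(\lambda+L\Lambda^2)$. When $\norm{X_a}\le\Lambda$, the map $\mathrm{Id}-\eta\nabla F_t^a$ is a $(1-\eta\lambda)$-contraction.

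\begin{lemma}[From shifts to classifiers]\label{lem:stab}
Suppose that $\norm{X_a},\norm{X_{a'}}\le\Lambda$. Then, for $t\le t'$,
\begin{align}
\norm{w_t^a}+\norm{\one_t\ell'(X_aw_t^a)}&\le C\sqrt t,\label{eq:size}\\
\lambda\norm{w_t^a-w_t^{a'}}\le\norm{\nabla F_t^{a'}(w_t^a)}&\le C\sqrt t\,\norm{(a-a')\one_t},\label{eq:lip}\\
\norm{w_{t'}^a-w_t^a}&\le C\norm{(\one_{t'}-\one_t)\ell'(X_aw_t^a)}.\label{eq:time}
\end{align}
\end{lemma}
\begin{proof}
Strong convexity gives $\lambda\norm{w-w_t^a}\le\norm{\nabla F_t^a(w)}$ for all $w$. Taking $w=0$, where the gradient is $\ell'(0)X_a^*\one_t$, bounds $\norm{w_t^a}$. The rest of \eqref{eq:size} follows because $\ell'$ is Lipschitz. At $w=w_t^a$ we have
\[
\nabla F_t^{a'}(w)=X_{a'}^*\big[\one_t(\ell'(X_{a'}w)-\ell'(X_aw))\big]+(X_{a'}-X_a)^*\big[\one_t\ell'(X_aw)\big].
\]
The operator $\one_t(X_{a'}-X_a)$ has norm at most $\norm{(a-a')\one_t}$, so \eqref{eq:size} yields \eqref{eq:lip}. Finally, $\nabla F_{t'}^a(w)=X_a^*[(\one_{t'}-\one_t)\ell'(X_aw)]$ yields \eqref{eq:time}.
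\end{proof}

The factor $\sqrt t$ in \eqref{eq:lip} cancels the singularity in Lemma \ref{lem:shift}. This is why no seed set is needed.

\subsection{Existence and uniqueness of the limit}

We first identify the part of $H$ that is available at time $t$. Let $H_t^0=\{0\}$. Let $H_t^{i+1}$ consist of the elements of $H$ that vanish after time $t$ and are measurable functions of the time, of $U$, and of the restriction $W|_{H_t^i}$. These spaces increase with $i$ and $t$. Let $H_t$ be the closure of $\bigcup_iH_t^i$. By martingale convergence, $H_t$ consists exactly of the elements that vanish after $t$ and are measurable functions of the time, $U$ and $W|_{H_t}$. Also $W^*H_t\subset H_t$, because for $x\perp H_t$ the variable $W(x)$ is centered and independent of $(U,W|_{H_t})$. Call a continuous path \textit{causal} if its value at each time $t$ lies in $\R\times H_t$.

\begin{lemma}[Causality and nondegeneracy]\label{lem:reg}
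There is a constant $R$ with the following property. If $a$ is generated by a causal path, then $(w_t^a)$ is causal, each $w_t^a$ is $(t,R)$-regular, and $\norm{w_t^a-w_{t'}^a}^2\le C|t-t'|$.
\end{lemma}
\begin{proof}
Write $a(s)=(\sigma_s,(h_s-W(e_s))e_s)$, where $e_s\in H_s$. The $H$-component of $X_a^*f$ is
\begin{equation}\label{eq:adjoint}
f+W^*f+\int_0^T\E\big[f(s)(h_s-W(e_s))\big]\,e_s\,ds .
\end{equation}
Hence gradient descent on $F_t^a$ preserves $\R\times H_t$, and its limit $w_t^a=(\theta,v)$ lies in that space. In particular $v(s)=0$ for $s>t$, so that $\E(X_aw_t^a)(s)^2\le C$ for such $s$. The H\"older bound now follows from \eqref{eq:time}.

By \eqref{eq:size}, it remains to bound $\norm v$ from below. Put $f=-\one_t\ell'(X_aw^a_t)$, so that $\lambda w_t^a=X_a^*f$. Put also $f_0(s)=-\ell'(\theta\sigma_s)\one\{s\le t\}$. Then $\norm{f-f_0}\le L\Lambda\norm v$. Since $f_0$ is independent of $W$, formula \eqref{eq:adjoint} applied to $f_0$ reduces to
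\[
q=f_0+\int_0^t\E[f_0(s)h_s]\,e_s\,ds,\qquad\text{and}\qquad\norm q\le(\lambda+L\Lambda^2)\norm v .
\]
Let $M(s)=\norm{(1-\one_s)f_0}$. Restrict the last identity to times after $s$. Each $e_{s'}$ with $s'\le s$ vanishes there, so for any $b>0$ the Cauchy--Schwarz inequality gives
\[
M(s)\le\norm q+\int_s^T|\E[f_0(s')h_{s'}]|\,ds'\le\norm q+C\sqrt b\,M(s)+C\sqrt T\,M(s+b).
\]
Choose $b$ with $C\sqrt b=1/2$ and iterate backwards from $M(t)=0$. This gives $\norm{f_0}\le C\norm q\le C\norm v$. Therefore $\norm f\le C\norm v$ and $\norm{w_t^a}\le C\norm v$. Finally,
\[
|\ell'(0)|\sqrt t\le\norm f+L\Lambda\norm{w_t^a}\le C\norm v.\qedhere
\]
\end{proof}

\begin{lemma}[The limit is well defined]
Equation \eqref{eq:limit} has a unique continuous solution, and this solution is causal.
\end{lemma}
\begin{proof}
Let $\mathcal Ta$ be the shift generated by $(w_t^a)$. Suppose that $a$ is generated by a causal path and $a'$ by any continuous path. Lemmas \ref{lem:shift} and \ref{lem:reg}, inequality \eqref{eq:lip} and $\tau(s)\le s$ give
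\begin{equation}\label{eq:picard}
\norm{(\mathcal Ta-\mathcal Ta')\one_t}^2\le C\int_0^t\norm{(a-a')\one_s}^2ds .
\end{equation}
Times with $\tau(s)=0$ contribute nothing, since both shifts equal $\sh(0)$ there. Start from the shift generated by the zero path. All its iterates under $\mathcal T$ are generated by causal paths, and consecutive iterates are at squared distance at most $C(CT)^i/i!$. The iterates therefore converge, and by \eqref{eq:lip} the corresponding paths converge uniformly. The limit path is causal and regular, and by Lemma \ref{lem:shift} it generates the limit shift. It thus solves \eqref{eq:limit}. Uniqueness follows from \eqref{eq:picard} and Gronwall's lemma.
\end{proof}

\subsection{Time discretization}

In either system, the \textit{scheme} is $w^0=0$ and $w^{j+1}=w^j-\eta\nabla F^{a^\delta}_{t_{j+1}}(w^j)$. On the block $(t_j,t_{j+1}]$, the shift $a^\delta$ is $\sh(w^{j'})$ if the block is active and $\sh(0)$ otherwise. In the limit system this is \eqref{eq:scheme}. Indeed, $f^j$ depends on $W$ only through $W(v^0),\dots,W(v^j)$, so the last two terms of \eqref{eq:adjoint} lie in the span of $v^0,\dots,v^j$. Let
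\[
\vartheta(\delta)=\sqrt\delta+\mathrm{Leb}\{s:0<\tau(s)\le2\sqrt\delta\}.
\]
Then $\vartheta(\delta)\to0$ as $\delta\to0$, and $\vartheta(\delta)\le3\sqrt\delta$ if $\tau(s)=s$.

\begin{lemma}[Accuracy of the scheme]\label{lem:scheme}
Let $(w_t)$ solve \eqref{eq:limit}, and let $a$ be its shift. Then
\[
\norm{a-a^\delta}^2+\sup_t\norm{w_t-w^{\lfloor t/\delta\rfloor}}^2\le C\vartheta(\delta).
\]
For small $\delta$, the iterate $w^j$ is $(t_j,2R)$-regular whenever $t_j\ge\sqrt\delta$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:reg} implies
\begin{equation}\label{eq:holder}
\norm{w_t-w_{t'}}^2\le C(|t-t'|+\delta).
\end{equation}
Let $D_j=\norm{(a-a^\delta)\one_{t_j}}^2$. Apply the contraction $\mathrm{Id}-\eta\nabla F_{t_{j+1}}^{a^\delta}$ to $w^j$ and to $w_{t_{j+1}}$. By \eqref{eq:lip} and \eqref{eq:holder},
\[
\norm{w^{j+1}-w_{t_{j+1}}}\le(1-\eta\lambda)\big(\norm{w^j-w_{t_j}}+C\sqrt\delta\big)+C\sqrt{t_{j+1}D_{j+1}} .
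\]
Since $t_jD_j$ is nondecreasing, summing the geometric series gives
\begin{equation}\label{eq:track}
\norm{w^j-w_{t_j}}^2\le C\delta+Ct_jD_j .
\end{equation}
The inactive blocks form an initial segment. On all but the last of them $\tau\le2\sqrt\delta$, and the two shifts agree where $\tau=0$. These blocks therefore contribute at most $C\vartheta(\delta)$ to $\norm{a-a^\delta}^2$. For $s$ in an active block $j$, we have $\tau(s)\ge t_{j'}\ge\sqrt\delta$, and \eqref{eq:holder} and \eqref{eq:track} give
\begin{equation}\label{eq:active}
\norm{w_{\tau(s)}-w^{j'}}^2/t_{j'}\le C\delta^{-1/2}\big(\tau(t_{j+1})-\tau(t_j)+\delta\big)+CD_j .
\end{equation}
Since $w_{\tau(s)}$ is regular, Lemma \ref{lem:shift} yields
\begin{equation}\label{eq:gronwall}
D_{j+1}\le(1+C\delta)D_j+C\sqrt\delta\,\big(\tau(t_{j+1})-\tau(t_j)+\delta\big).
\end{equation}
The last terms sum to $O(\sqrt\delta)$, so $\max_jD_j\le C\vartheta(\delta)$. The first claim follows from \eqref{eq:holder} and \eqref{eq:track}. For $t_j\ge\sqrt\delta$, the right side of \eqref{eq:track} is at most $Ct_j\vartheta(\delta)$, which gives the second.
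\end{proof}

\subsection{Convergence of the scheme}

Write $\tilde w^j=(\tilde\theta^j,\tilde v^j)$ and $\tilde a^\delta$ for the scheme in the finite system.

\begin{lemma}[Gaussian conditioning]\label{lem:sim}
Fix $\delta$ small enough for Lemma \ref{lem:scheme}. In probability, $\tilde\theta^j\to\theta^j$ and $\ip{\tilde v^i,\tilde v^j}\to\ip{v^i,v^j}$. For Lipschitz $\varphi$, the integral of $\varphi(X_{\tilde a^\delta}\tilde w^j)$ over any block before $t_j$ converges in probability to that of $\varphi(X_{a^\delta}w^j)$.
\end{lemma}
\begin{proof}
In this proof $G$ is the operator of the finite system, $P$ denotes orthogonal projection, and $\approx$ means that the norm of the difference tends to zero in probability. For a finite-dimensional $E\subset H$, let $\mathcal L(E)$ be the space of elements of $H$ that are measurable functions of the block, $U$ and $W|_E$. As before, $W^*\mathcal L(E)\subset E$.

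Say that finite-dimensional spaces $E\subset F\subset\mathcal L(E)$ are \textit{realized} if there exist a $\sigma$-field $\mathcal G$, for which all $U_k$ are measurable, and $\mathcal G$-measurable linear maps $\iota:F\to\R^d$ and $\jmath:\mathcal L(E)\to L^2(I)$, with the following properties.
\begin{enumerate}[label=(R\arabic*),noitemsep]
\item For $v\in F$, $\norm{\iota v}\to\norm v$ in probability.
\item The value $(\jmath f)(k)$ is obtained by evaluating $f$ at the block of $k$, at $U_k$, and at a copy $W_k$ of $W|_E$. The $W_k$ are independent of one another and of all the $U_k$.
\item The operators $GP_{\iota E}$ and $P_{\jmath F}G$ are $\mathcal G$-measurable. Given $\mathcal G$, $P_{\jmath F}^\perp GP_{\iota E}^\perp$ has the law of $P_{\jmath F}^\perp G'P_{\iota E}^\perp$, with $G'$ an independent copy of $G$.
\item For $v\in E$, $G\iota v\approx\jmath(v+Wv)$. For $f\in F$, $G^*\jmath f\approx\iota(f+W^*f)$.
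\end{enumerate}
By (R2), $\jmath$ commutes with pointwise operations, and by the law of large numbers it asymptotically preserves inner products. The pair $E=F=\{0\}$ is realized. We show that a realized pair can be enlarged in two ways.

\paragraph{Enlarging $E$ ---} Let $v\in F$ be a unit vector orthogonal to $E$. Let $\bar v$ be the normalized projection of $\iota v$ on $(\iota E)^\perp$, so that $\bar v\approx\iota v$. By (R3), using auxiliary randomness, we can write
\[
G\bar v=P_{\jmath F}G\bar v+P_{\jmath F}^\perp\gamma,\qquad\gamma\sim\mathcal N(0,I_n)\text{ independent of }\mathcal G .
\]
(On the negligible event that the projection vanishes, draw $\gamma$ afresh.) Set $W_k(v)=\gamma(k)$ and add $\gamma$ to $\mathcal G$. Then (R2) holds, and so does (R3), because orthogonal components of a Gaussian matrix are independent. Since $\jmath F$ has bounded dimension, $P^\perp_{\jmath F}\gamma\approx\gamma=\jmath(Wv)$. For $f\in F$ we have $W^*f\in E$, and hence
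\[
\ip{\jmath f,G\bar v}=\ip{G^*\jmath f,\bar v}\to\ip{f+W^*f,v}=\ip{f,v}.
\]
Thus $P_{\jmath F}G\bar v\approx\jmath v$, and (R4) holds for $E+\R v$.

\paragraph{Enlarging $F$ ---} Let $f\in\mathcal L(E)$ be a unit vector orthogonal to $F$. Let $\bar f\approx\jmath f$ be the normalized projection of $\jmath f$ on $(\jmath F)^\perp$. In the same way,
\[
G^*\bar f=P_{\iota E}G^*\bar f+P_{\iota E}^\perp\gamma',\qquad\gamma'\sim\mathcal N(0,I_d/d)\text{ independent of }\mathcal G .
\]
Set $\iota f=\gamma'$ and add $\gamma'$ to $\mathcal G$. This preserves (R1)--(R3). For $v\in E\subset F$,
\[
\ip{\iota v,G^*\bar f}=\ip{G\iota v,\bar f}\to\ip{v+Wv,f}=\ip{v,W^*f}.
\]
Thus $P_{\iota E}G^*\bar f\approx\iota W^*f$, and (R4) holds for $F+\R f$.

\paragraph{Induction over the steps ---} Suppose that $v^i\in F$, $\tilde v^i\approx\iota v^i$ and $\tilde\theta^i\to\theta^i$ for all $i\le j$. Enlarge $E$ so that it contains these $v^i$. Consider an active block $i\le j$. By Lemma \ref{lem:scheme}, $v^{i'}\neq0$. Hence $m(\tilde w^{i'})\to m(w^{i'})$ and $e(\tilde w^{i'})\approx\iota e(w^{i'})$. The $U_k$ of this block are independent of $\tilde w^{i'}$. By Lemma \ref{lem:kernel}, we may therefore evaluate them at $m(w^{i'})$ instead of $m(\tilde w^{i'})$, at a cost of $o_P(1)$ in $L^2(I)$.

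It follows from (R1), (R4) and the bound on $\norm G$ that
\[
\one_{t_{j+1}}X_{\tilde a^\delta}\tilde w^j\approx\jmath(\one_{t_{j+1}}X_{a^\delta}w^j).
\]
This gives the claim on $\varphi$. Since $\ell'$ is Lipschitz, it also gives $-\one_{t_{j+1}}\ell'(X_{\tilde a^\delta}\tilde w^j)\approx\jmath f^j$. Now enlarge $F$ so that it contains $f^j$. In the gradient, the term involving $G^*$ is handled by (R4). The remaining terms are multiples of $(1,0)$ and of the finitely many directions $e(\tilde w^{i'})$, and their coefficients are inner products in $L^2(I)$, which converge. Comparing with \eqref{eq:adjoint}, we get $v^{j+1}\in F$, $\tilde v^{j+1}\approx\iota v^{j+1}$ and $\tilde\theta^{j+1}\to\theta^{j+1}$.
\end{proof}

\subsection{End of the proof}

Fix a small $\delta$. Run the algorithm, with shift $a$, and the finite scheme on the same variables $(U_k,g_k)$. Let $\mathcal A$ be the event on which:
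\begin{enumerate}[label=(\roman*),noitemsep]
\item $\norm{X_a},\norm{X_{\tilde a^\delta}}\le\Lambda$;
\item $d^{-1}\sum_{k/d\in(t_j,t_{j+1}]}\ip{z_k,\hat w_{t_i}}^2\le C\delta\norm{\hat w_{t_i}}^2$ for all $i\le j$;
\item $\tilde w^j$ is $(t_j,3R)$-regular whenever $t_j\ge\sqrt\delta$.
\end{enumerate}
This event has high probability. Item (i) was shown above. In (ii), the direction of $\hat w_{t_i}$ is $\mathcal F_{k-1}$-measurable, and the projection of $z_k$ on it has bounded conditional fourth moment, so Chebyshev's inequality for martingales applies. Item (iii) follows from Lemmas \ref{lem:scheme} and \ref{lem:sim}.

On $\mathcal A$, item (ii) and \eqref{eq:time} give \eqref{eq:holder} for $\hat w$, by comparing both times with the grid point below the smaller one. The deterministic argument leading to \eqref{eq:track} then applies, with $D_j=\norm{(a-\tilde a^\delta)\one_{t_j}}^2$. By (A4), for large $d$, so does \eqref{eq:active} with $\hat w_{s_k}$ in place of $w_{\tau(s)}$.

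For $k$ in an active block, apply Lemma \ref{lem:shift} conditionally on $\mathcal F_{k-1}$, this time with $\tilde w^{j'}$ as the regular vector. The conditional second moments of the shifts are always bounded. The event $\mathcal A^c$ and the offsets in \eqref{eq:offset} thus contribute $o(1)$, and $\E D_j$ satisfies \eqref{eq:gronwall} up to $o(1)$. By (A4), the inactive blocks contribute at most $C\vartheta(\delta)+o(1)$. We conclude that
\[
\limsup_{d\to\infty}\ \E\Big[\one_{\mathcal A}\Big(\norm{a-\tilde a^\delta}^2+\sup_t\norm{\hat w_t-\tilde w^{\lfloor t/\delta\rfloor}}^2\Big)\Big]\le C\vartheta(\delta).
\]
Combining this with Lemmas \ref{lem:scheme} and \ref{lem:sim}, and letting $d\to\infty$ and then $\delta\to0$, proves \eqref{eq:conv}. For \eqref{eq:margins}, use in both systems the bound
\[
\norm{X_aw_t-X_{a^\delta}w^j}\le\Lambda\norm{w_t-w^j}+\norm{a-a^\delta}\norm{w_t},\qquad j=\lfloor t/\delta\rfloor .
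\]
Rounding $t$ and the first argument of $\varphi$ to the grid costs $O(\sqrt\delta)$ by the Cauchy--Schwarz inequality. The last claim of Lemma \ref{lem:sim} completes the proof. \qed

\section{Proof of Proposition \ref{prop:pool}}\label{app:pool}

In this appendix $w_k=(\theta_k,v_k)$ denotes the classifier after $k$ labels, $m_k=m(w_k)$ and $e_k=e(w_k)$, and $F_k$ is the objective it minimizes.

\begin{lemma}\label{lem:angles}
Consider the finite system with $\psi=\delta_0$, $s_k=(k-1)/d$ and offsets as in \eqref{eq:offset}. With high probability, $v_k\ne0$ and $|m_k|\le C$ for all $1\le k\le n$, and $\sin\angle(e_j,e_k)\ge1/d$ for all $1\le j<k\le n$.
\end{lemma}
\begin{proof}
Take a small constant $t_*>0$. With high probability $\norm{a\one_{t_*}}\le1/4$. By the standard bound on the smallest singular value of a Gaussian matrix, with high probability also $\norm{G^*f}\ge\frac34\norm f$ for all $f$ supported before $t_*$. For $1\le k\le t_*d$ we have $\lambda w_k=X_a^*f$ with $f=-\one_{k/d}\ell'(X_aw_k)$, and $f\neq0$ because $\ell'(0)\ne0$. Hence $\lambda\norm{v_k}\ge\norm f/2$ and $\lambda|\theta_k|\le\norm f/4$. For $k\ge t_*d$, the first claim follows from Theorem \ref{thm:main} and Lemma \ref{lem:reg}.

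Work on this event and on $\{\norm{X_a}\le\Lambda\}$, so that $\norm{z_k}^2\le Cd$. Stationarity gives
\[
\nabla F_{k-1}(w_k)=b\,z_k/d,\qquad b=-\ell'(\ip{z_k,w_k}).
\]
Thus $\norm{w_k-w_{k-1}}\le|b|\norm{z_k}/(\lambda d)$. Since $\ip{z_k,w_{k-1}}=\epsilon_k\norm{v_{k-1}}$, we obtain $|\ip{z_k,w_k}|\le C/d+C|b|$. Hence $|\ell'(0)|\le C|b|+C/d$, so $|b|\ge c$.

Suppose that $\sin\angle(e_j,e_k)<1/d$. Then $w_k$ is within $C/d$ of some point $w'$ of an $\mathcal F_{k-1}$-measurable grid of $O(d^2)$ points in the plane $\R\times\R e_j$. Since $\nabla F_{k-1}$ is $C$-Lipschitz, $z_k$ is within distance $C$ of the line $\R\nabla F_{k-1}(w')$. Given $\mathcal F_{k-1}$, the component of $z_k$ orthogonal to that line, to $(1,0)$ and to $(0,e_{k-1})$ is standard Gaussian in dimension at least $d-2$. Its norm is at most $C$ with probability at most $e^{-cd}$. A union bound over $j$, $k$ and $w'$ concludes.
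\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pool}]
Let $S_k(z)=m_k\sigma+\ip{\zeta,e_k}$. The pool algorithm selects $z_{k+1}$ by minimizing $|S_k|$. Put $\epsilon_{k+1}=S_k(z_{k+1})$. Given the first $k$ queries, the remaining points are independent copies of $z$ conditioned to avoid the slabs $\{|S_j|\le|\epsilon_{j+1}|\}$, $1\le j<k$. Given also $\epsilon_{k+1}$, the point $z_{k+1}$ has the law of $z$ given $S_k(z)=\epsilon_{k+1}$, conditioned to avoid the same slabs.

Let $\epsilon_*=d^{-7/2}$. Suppose that the conclusions of Lemma \ref{lem:angles} hold up to step $k$, and that the earlier offsets are at most $\epsilon_*$ in absolute value. We make three observations.
\begin{itemize}[noitemsep]
\item Given $\sigma$ and $S_k(z)$, the variable $S_j(z)$ is Gaussian with standard deviation at least $1/d$. The slabs therefore have conditional probability at most $nd\epsilon_*=O(d^{-3/2})$.
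\item The density of $S_k(z)$ is at least $c$ on $[-1,1]$. Hence $|\epsilon_{k+1}|>\epsilon_*$ has probability at most $\exp(-c(N-n)\epsilon_*)\le e^{-c\sqrt d}$.
\item Given $S_k(z)=\epsilon$ with $|\epsilon|\le1$, we have $\ip{\zeta,e_k}=\epsilon-m_k\sigma$, and $\sigma$ follows its law under $K_{m_k}$ tilted by $e^{\epsilon m_k\sigma}$. The tilt changes this law by at most $C|\epsilon|$ in total variation.
\end{itemize}
We can thus draw $\epsilon_{k+1}$ first, include it in $\mathcal F_k$, and couple $z_{k+1}$ with the next point of the finite system \eqref{eq:offset}, with failure probability $O(d^{-3/2})$. If the coupling or one of the supposed conditions fails, continue the finite system with zero offsets. By Lemma \ref{lem:angles} and a union bound over the $n$ steps, the two processes coincide with high probability. Theorem \ref{thm:main} applies to the finite system, which proves the claim.
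\end{proof}

\section{Proof of Theorem \ref{thm:small}}

Take $T=1$. We write $O_H(\cdot)$ for an error in the norm of $H$. The symbols $\Var$ and $\Cov$ refer to $\mu$.

\paragraph{Moments of a query ---} Let $S=(m\sigma+h)/\sqrt{1+m^2}$. Under $K_m$, the pair $(\sigma,S)$ has a density with respect to $\mu\otimes\nu$ proportional to
\begin{equation}\label{eq:tilt}
\exp\Big(m\sqrt{1+m^2}\,\sigma S-\tfrac12m^2(\sigma^2+S^2)\Big).
\end{equation}
Its Taylor expansion is $1+m\sigma S+\frac12m^2(\sigma^2S^2-\sigma^2-S^2)+\cdots$, and it can be integrated term by term because $\mu$ and $\nu$ are sub-Gaussian. Since $\nu$ is symmetric with variance $1-\Delta$, we obtain
\begin{equation}\label{eq:moments}
\begin{aligned}
\E\sigma(m)&=\mu_1-\tfrac12\Delta m^2\Cov(\sigma,\sigma^2)+O(|m|^3),&\E h(m)&=-\Delta\mu_1m+O(m^2),\\
\E[(\sigma(m)-\mu_1)h(m)]&=-\Delta m\Var\sigma+O(m^2),&\E h(m)^2&=1-\Delta+O(|m|),
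\end{aligned}
\end{equation}
and $\E[(\sigma(m)-\mu_1)\sigma(m)]=\Var\sigma+O(|m|)$. Also $\sigma(0)\sim\mu$ is independent of $h(0)$.

\paragraph{Stationarity ---} Write $w_t=(\theta,v)$, and let $\sigma_s,h_s,e_s$ be the quantities appearing in $Z_s$. For $s\le t$ put $\xi_s=Z_s(w_t)$ and $f(s)=-\ell'(\xi_s+v(s))/\lambda$. Set both to zero for $s>t$. The first-order conditions of \eqref{eq:limit} are
\begin{equation}\label{eq:stat}
\theta=\int_0^t\E[\sigma_sf(s)]\,ds,\qquad v=f+u,\qquad\ip{u,x}=\int_0^t\E[f(s)Z_s(0,x)]\,ds\quad(x\in H).
\end{equation}
By causality $u$ vanishes after time $t$. Define $p$ by $\lambda p(r)+\ell'(r+p(r))=0$. Then $f=p(\xi+u)\one_t$. The function $p$ is $1$-Lipschitz with Lipschitz derivative, and $p(0)=r_0$, $p'(0)=-\kappa$.

\paragraph{First order ---} By \eqref{eq:size} and \eqref{eq:stat}, $|\theta|\le Ct$. By Lemma \ref{lem:reg}, $|m_t|\le C\sqrt t$. These bounds hold at all times, so $|\E h_s|\le C\sqrt t$ and $(\E\xi_s^4)^{1/4}\le C\sqrt t$ for $s\le t$. Therefore $\norm{f-r_0\one_t}\le Ct+\norm u$, and \eqref{eq:stat} gives
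\[
\norm u\le r_0\int_0^t|\E h_s|\,ds+C\sqrt t\,\norm{f-r_0\one_t}\le Ct^{3/2}+C\sqrt t\,\norm u .
\]
For small $t$ we deduce $\norm u=O(t^{3/2})$, $v=r_0\one_t+O_H(t)$ and $\theta=\mu_1r_0t+O(t^{3/2})$. Applying these estimates at time $\tau=\tau(s)\le t$ as well, we find
\begin{equation}\label{eq:first}
m_\tau=\mu_1\sqrt\tau+O(t),\qquad\sqrt\tau\,e_s=\one_\tau+O_H(t),\qquad\ip{e_s,v}=r_0\sqrt\tau+O(t).
\end{equation}
These relations hold trivially if $\tau=0$.

\paragraph{Second order ---} Write $f=r_0\one_t-\kappa\xi+\varrho$. Then $|\varrho|\le C\xi^2+|u|$, so $\norm\varrho=O(t^{3/2})$. From \eqref{eq:Z},
\[
\E[\xi_sZ_s(0,x)]=\theta\,\E[\sigma_sh_s]\ip{e_s,x}+\ip{v,x}-(1-\E h_s^2)\ip{e_s,v}\ip{e_s,x}.
\]
By \eqref{eq:moments} and \eqref{eq:first}, this equals $r_0\ip{\one_t-\Delta\one_\tau,x}+O(t)\norm x$. In the same way,
\begin{gather*}
\E Z_s(0,x)=-\Delta\mu_1^2\ip{\one_\tau,x}+O(t)\norm x,\qquad\E\xi_s=O(t),\\
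\E\xi_s^2=r_0^2(t-\Delta\tau)+O(t^{3/2}),\qquad\E[(\sigma_s-\mu_1)\xi_s]=\mu_1r_0(t-\Delta\tau)\Var\sigma+O(t^{3/2}).
\end{gather*}
Substituting in \eqref{eq:stat} gives
\[
u=u_0+O_H(t^2),\qquad u_0=-r_0\int_0^t\big(\kappa\one_t+\Delta(\mu_1^2-\kappa)\one_{\tau(s)}\big)\,ds .
\]
Note that $u_0$ is a deterministic function of time, bounded by $Ct$.

Let $\bar\Delta=\omega\Delta/2$, so that $\int_0^t\Delta\tau(s)ds=\bar\Delta t^2$. Let $J=\ip{f-r_0\one_t,\one_t}/(r_0t)$, which is $O(t)$. Since $v-r_0\one_t=-\kappa\xi+O_H(t^{3/2})$,
\begin{align}
\norm v^2&=r_0^2t+2r_0^2tJ+2r_0\ip{u_0,\one_t}+\kappa^2\norm\xi^2+O(t^{5/2})\notag\\
&=r_0^2t\Big[1+2J-2\bar\Delta\mu_1^2\,t-(1-\bar\Delta)(2\kappa-\kappa^2)\,t+O(t^{3/2})\Big].\label{eq:v2}
\end{align}
For $\theta$, we use the decomposition
\[
\theta=r_0\int_0^t\E\sigma_s\,ds+\mu_1r_0tJ-\kappa\int_0^t\E[(\sigma_s-\mu_1)\xi_s]\,ds+\int_0^t\E[(\sigma_s-\mu_1)\varrho(s)]\,ds .
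\]
We claim that the last term is $O(t^{5/2})$. Up to this error, $\varrho(s)$ can be replaced by $q_s(\xi_s)$, where $q_s(r)=p(r+u_0(s))-r_0+\kappa r$. This function satisfies $|q_s(r)|\le C(r^2+t)$ and $|q_s'(r)|\le C(|r|+t)$. Let
\[
\xi_s^0=h(0)\ip{e_s,v}+W(v-\ip{e_s,v}e_s).
\]
Then $\xi_s-\xi_s^0$ has $L^2$ norm $O(t)$. By H\"older's inequality with exponents $4,4,2$, replacing $\xi_s$ by $\xi_s^0$ changes the integrand by $O(t^{3/2})$. Since $\xi_s^0$ is independent of $\sigma(0)$,
\[
\E[(\sigma_s-\mu_1)q_s(\xi^0_s)]=\E[(\sigma_s-\sigma(0))q_s(\xi_s^0)]=O(t^{3/2}),
\]
which proves the claim. Hence
\begin{equation}\label{eq:theta2}
\theta=\mu_1r_0t\Big[1+J-\tfrac12\bar\Delta\mu_1\Cov(\sigma,\sigma^2)\,t-(1-\bar\Delta)\kappa\,t\Var\sigma+O(t^{3/2})\Big].
\end{equation}
Divide \eqref{eq:theta2} by the square root of \eqref{eq:v2}. The term $J$ cancels, and the relative correction is
\[
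\tfrac t2\big[(1-\bar\Delta)A+\bar\Delta\big(2\mu_1^2-\mu_1\Cov(\sigma,\sigma^2)\big)\big]=\tfrac t2\,(A+\bar\Delta\Gamma).
\]
This proves \eqref{eq:expansion}. Random sampling has $\Delta=0$, and $\mathcal E'(m)=-\mu_1/\sqrt{2\pi}+O(m^2)$, so \eqref{eq:gain} follows. \qed

\section{Auxiliary lemma}

\begin{lemma}[Regularity of the query law]\label{lem:kernel}
Under (A2) and (A3), the laws $K_m$ are sub-Gaussian uniformly in $m\in\R$. There is a random continuous path $U$ with $U(m)\sim K_m$ such that $\E\norm{U(m)-U(m')}^2\le C_M|m-m'|^2$ whenever $|m|,|m'|\le M$.
\end{lemma}
\begin{proof}
The factor $e^B$ changes the density of $K_m$ by a bounded ratio, so we first omit it. Then $K_m$ has a $c$-strongly convex potential on the plane, or on a line through the origin if $\psi=\delta_0$. Since $\psi$ is largest at $0$, the mode of $K_m$ lies in the bounded set $\{V(\sigma)+h^2/2\le V(0)\}$. Along each ray from the mode, the density at distance $r$ times $e^{cr^2/2}$ is nonincreasing. The distance to the mode is therefore stochastically dominated by the norm of a $\mathcal N(0,I_2/c)$ vector. This proves the first claim.

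A bounded perturbation of a strongly log-concave law satisfies a logarithmic Sobolev inequality, with a constant depending only on the convexity and on the bound. These are the Bakry--\'Emery and Holley--Stroock criteria, see \citet{bakry}. Such a law $Q$ then satisfies $\mathcal W_2^2(Q',Q)\le C\,\mathrm{KL}(Q'\|Q)$ for every $Q'$, where $\mathcal W_2$ is the Wasserstein distance \citep{bgl}. This applies to $K_m$, and hence to its image $Q_m$ under the $\sqrt2$-Lipschitz bijection $(\sigma,h)\mapsto(\sigma,S)$.

By \eqref{eq:tilt}, the laws $Q_m$ belong to an exponential family with statistic $Y=(\sigma S,\sigma^2+S^2)$ and parameter $\beta(m)=(m\sqrt{1+m^2},-m^2/2)$. We have $\frac{d}{dm}\E_{Q_m}Y=\Cov_{Q_m}(Y)\beta'(m)$, which is locally bounded by the first claim. Thus
\[
\mathrm{KL}(Q_m\|Q_{m'})+\mathrm{KL}(Q_{m'}\|Q_m)=\ip{\beta(m)-\beta(m'),\ \E_{Q_m}Y-\E_{Q_{m'}}Y}\le C_M|m-m'|^2 .
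\]
Since $h=\sqrt{1+m^2}\,S-m\sigma$, the curve $m\mapsto K_m$ is locally Lipschitz for $\mathcal W_2$. On a compact interval, an $L_0$-Lipschitz curve for $\mathcal W_2$ is the family of marginals of a random absolutely continuous path with $\E\norm{U'(m)}^2\le L_0^2$ for almost every $m$ \citep[Theorems 8.2.1 and 8.3.1]{ags}. Concatenating such paths over consecutive unit intervals, conditionally on their endpoints, gives $U$.
\end{proof}

\end{document}
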